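# Localized representations of non-stationary time series and the redundancy they require

Claude

*Autonomous unpublished manuscript*

## Abstract

We study representations of a time series by time-localized atoms with uncorrelated amplitudes. The series is real and has zero mean, and its covariance matrix is bounded on $\ell^2$. We assume neither stationarity nor a lower bound on the spectrum. The atoms may depend on the process, and the probability space may be enlarged.

Suppose that the covariance across a gap of length $n$ is at most $\gamma(n)\to0$ in operator norm. We construct a representation in which the variance leaking across such a gap is at most $3\gamma(n)$. If $\gamma(n)=O(n^{-r})$, the atoms are localized at the optimal rate $n^{-r/2}$, and $1+\varepsilon$ atoms per time point suffice for any $\varepsilon>0$.

With one atom per time point the optimal exponent falls to $\min(r/2,1)$. Indeed, for any prescribed positive rate of covariance decay there is a Gaussian series that is not a time-varying moving average $\sum_j\alpha_t(j)\xi_{t-j}$ with $\sum_j|j|\sup_t|\alpha_t(j)|<\infty$.

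For locally stationary covariances with $r>1$, the atoms of our first construction converge in rescaled time and define an evolutionary time-scale spectrum.

## 1 Introduction

This article determines how well a time series can be assembled from localized building blocks with uncorrelated amplitudes, and how many blocks are needed. The problem comes from von Sachs, Nason and Kroisandt [20], later published as [15]. They asked whether local atoms can play the part that harmonics play for stationary series. They also argued that the family of atoms should be overcomplete, though not excessively so.

We show that decay of the covariances is by itself enough for a localized representation, and we find the optimal rate of localization. We then show that overcompleteness is necessary for this rate once the covariances decay quickly, and that an arbitrarily small amount of it is sufficient.

The rest of Section 1 explains why the atoms must adapt to the process and reviews earlier work. Section 2 fixes notation and describes the ideas informally. Section 3 states the representation theorem, Section 4 treats redundancy, and Section 5 treats locally stationary processes. All proofs are in the Appendix.

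### 1.1 From the Cramér representation to localized atoms

A stationary series is a superposition of harmonics with orthogonal random amplitudes. The locally stationary wavelet (LSW) model of [20] replaces the harmonics by discrete non-decimated wavelets $\psi_{jk}$, with scale $j<0$ and location $k$. Its local autocovariance is

$$c(z,\tau)=\sum_{j<0}S_j(z)\Psi_j(\tau),\qquad \Psi_j(\tau)=\sum_k\psi_{jk}(0)\psi_{jk}(\tau),\tag{1}$$

where the spectrum $S_j(z)$ is non-negative and summable in $j$. The models of Dahlhaus [2] and Dahlhaus and Polonik [3] lead instead to a time-varying moving average of one white noise,

$$X_t=\sum_{j\in\mathbb Z}\alpha_t(j)\,\xi_{t-j}.\tag{2}$$

Both approaches take the representation as an assumption. Our aim is to derive one from the covariance.

### 1.2 Two moving average examples

Remark 4.17 of [20] asserts that every stationary process with summable autocovariance is an LSW process, and the assertion recurs in later work such as [19]. It is not correct, and no countable dictionary of finitely supported atoms can repair it. Let $\epsilon_t$ be white noise.

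**Proposition 1.1**

*(a) Let $\theta\ne0$. For no compactly supported orthonormal wavelet does the autocovariance of $\epsilon_t+\theta\epsilon_{t-2}$ have the form $\sum_jS_j\Psi_j$ with $\sum_j|S_j|<\infty$.*

*(b) Fix a countable family of finitely supported sequences. For all but countably many $\omega_0$, the series $\epsilon_t-2\cos(\omega_0)\epsilon_{t-1}+\epsilon_{t-2}$ is not a sum of translates of these sequences with uncorrelated amplitudes.*

We therefore let the atoms depend on the process.

### 1.3 Related work

If the covariance matrix is bounded below, its square root and Cholesky factor inherit the usual kinds of off-diagonal decay. See Gohberg, Kaashoek and Woerdeman [10], Jaffard [11] and, closest to our question, Krishtal, Strohmer and Wertz [13]. Ding and Zhou [6] and Krampe and Subba Rao [12] develop time series theory under the same lower bound. That bound excludes even the Haar moving averages which motivate [20].

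Without a lower bound, covariances of finite range are covered by Cholesky factorization and the Fejér–Riesz theorem [16, 18]. In the stationary scalar case the problem is essentially to write a non-negative function as a sum of regular squares. Bony [1] proved that a non-negative $C^{2m}$ function on an interval is a sum of two squares of $C^m$ functions. We find the same halving of the exponent without stationarity.

Our construction observes the process through decreasing Gaussian noise, an idea taken from Eldan's stochastic localization [7]. Here the noise level depends on the age of the observation. Our bound for the symmetric square root adapts arguments of Glaeser [9] and Freidlin [8].

The dichotomy in Section 4 resembles the Balian–Low theorem for Gabor systems, for which see Daubechies [4]. In our setting the atoms have no prescribed form and the obstruction is a dimension count. Finally, passing a wavelet expansion of white noise through a filter, as we do in Section 5, is a known device; see Meyer, Sellan and Taqqu [14].

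## 2 The main ingredients

### 2.1 Preliminaries

Throughout, $(X_t)_{t\in\mathbb Z}$ is real with zero mean, and its covariance matrix $C$ is bounded on $\ell^2(\mathbb Z)$. We scale so that $\|C\|\le1$. Finite series are extended by zero. We write $X(u)=\sum_tu_tX_t$, and $1_{\le k}$, $1_{>k}$, $1_I$ denote coordinate projections. The *memory* of $X$ is

$$\gamma(n)=\sup_k\|1_{\le k}\,C\,1_{>k+n}\|,\qquad n\ge0.$$

It is at most $\sum_{m>n}\sup_t|C(t,t+m)|$. Thus covariances of order $|s-t|^{-r-1}$ give $\gamma(n)=O(n^{-r})$.

**Definition 2.1** A *representation* of $X$ is a countable mean-square expansion

$$X_t=\sum_\nu g_\nu(t)\,\xi_\nu$$

in which the amplitudes $\xi_\nu$ are orthonormal with zero mean and each real atom $g_\nu$ is assigned a location in $\mathbb Z$. The probability space may be enlarged. Let $G$ be the matrix with columns $g_\nu$, and let projections on its right select atoms by location. The *leakage* is

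$$\lambda(n)=\sup_k\max\big\{\|1_{\le k}\,G\,1_{>k+n}\|,\ \|1_{>k+n}\,G\,1_{\le k}\|\big\}.$$

In particular, atoms more than $n$ steps from $t$ contribute at most $2\lambda(n)^2$ to the variance of $X_t$. A representation with one atom at each location is a moving average (2).

Representations are the same thing as factorizations $C=GG^T$. Given $G$, send its $t$-th row to $X_t$. This defines an isometry on the closed span of the rows. Extend it to the orthogonal complement using independent Gaussian variables, and let the $\xi_\nu$ be the images of the coordinate vectors. If $X$ is Gaussian, they are independent standard normal.

### 2.2 Noisy readings

The Wold decomposition uses the innovations of the exactly observed past. These need not be localized. If $X_0=\delta\xi$ and $X_n=\xi$, the covariance is only $\delta$, yet $X_0$ reveals all of $X_n$.

We therefore observe the past through noise. A value of age $n$ is read with error variance about $\gamma(n)$, and it is read again more accurately as it ages. The remote past is then known almost exactly. At the same time the noise hides the remote future, because a covariance of size $\gamma(n)$, seen through noise of variance $\gamma(n)$, explains a variance of only $\gamma(n)$. The innovations of these readings are our amplitudes.

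### 2.3 A motivating example: Haar moving averages

Consider $L$ values $\zeta_a-\zeta_{a-1}$ of the simplest Haar moving average of [20]. They involve $L+1$ noise variables. Cholesky factorization uses only $L$, but it spreads $\zeta_0$ or $\zeta_L$ over the whole stretch.

Now record a faint copy of $\zeta_0$ before the stretch and a faint copy of $\zeta_L$ after it. Neither variable can then be spread out, so one extra atom is needed. Interleaving $m$ such stretches calls for $m$ extra atoms. If we surround them by white noise, which occupies its own locations fully, there is no room for these atoms. This is the idea behind Theorem 4.2.

## 3 Theoretical foundations: the representation theorem

We allow the strength of dependence to change over time. Call $\Gamma(s,t)$, $s\le t$, a *memory profile* if:

- $\|1_{\le s}C1_{>t}\|\le\Gamma(s,t)\le1$;
- $\Gamma$ is non-decreasing in $s$ and non-increasing in $t$;
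- $\Gamma(s,t)\to0$ as $s\to-\infty$ for fixed $t$, and as $t\to\infty$ for fixed $s$.

If $\gamma(n)\to0$, then $\gamma(t-s)$ and $\|1_{\le s}C1_{>t}\|$ are both memory profiles.

**Theorem 3.1** *For every memory profile $\Gamma$ there is a representation of $X$ such that, for all $s\le t$,*

$$\|1_{\le s}\,G\,1_{>t}\|^2\le2\,\Gamma(s,t),\qquad\|1_{>t}\,G\,1_{\le s}\|^2\le3\,\Gamma(s,t).\tag{3}$$

*In particular, if $\gamma(n)\to0$, there is a representation with $\lambda(n)^2\le3\gamma(n)$ for every $n$.*

A single representation serves all gaps at once, and no regularity of the decay is required. By (3), the atoms are short in those parts of the series where the memory is short.

**Remark 3.2** Conversely, every representation satisfies $\gamma(2n)\le2\lambda(n)$. To see this, insert $1_{\le k+n}+1_{>k+n}$ between the factors of $1_{\le k}GG^T1_{>k+2n}$ and use $\|G\|\le1$.

## 4 Redundancy

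Theorem 3.1 may place infinitely many atoms at each location. Almost all of this redundancy can be removed. Say that a representation has *density $1+1/N$* if it has one atom at every integer and a second atom at every multiple of $N$.

**Theorem 4.1** *Suppose that $\sum_j\gamma(2^j)^{1/2}<\infty$. For every integer $N\ge1$ there is a representation of density $1+1/N$ with*

$$\lambda(3N2^l)\le17\sum_{j\ge l}\gamma(2^j)^{1/2},\qquad l=0,1,2,\dots$$

Take $N=1$ and use Remark 3.2. Then $\gamma$ decays faster than every power if and only if $X$ is a sum of two time-varying moving averages, driven by uncorrelated white noises, whose coefficients decay faster than every power uniformly in time. The same equivalence holds for exponential decay. With a single moving average it fails.

**Theorem 4.2** *Let $\gamma_0$ be any positive non-increasing sequence. There is a Gaussian series with $\gamma(n)\le\gamma_0(n)$ for all $n$, such that every representation with one atom per location satisfies*

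$$\sum_nn\,\lambda(n)^2=\infty.$$

*In particular, this series has no representation (2) with $\sum_j|j|\sup_t|\alpha_t(j)|<\infty$.*

The covariance of this series is not bounded below, as the results quoted in Section 1.3 lead one to expect. Positivity of $\gamma_0$ is needed, since banded covariances have banded square factors.

We can now give the exact price of having no redundancy. For a class of representations, let $s(r)$ be the supremum of the exponents $s$ such that every series with $\gamma(n)=O(n^{-r})$ has a representation in the class with $\lambda(n)=O(n^{-s})$.

**Theorem 4.3** *For every $r>0$ the optimal exponents are as follows.*

| Atoms per time point | $s(r)$ |
|---|---|
| one | $\min(r/2,\,1)$ |
| $1+1/N$, for any fixed $N$ | $r/2$ |
| unrestricted | $r/2$ |

*In the last two cases the supremum is attained.*

## 5 Locally stationary processes

We now use rescaled time, as in [2, 20], but make assumptions on the covariances only. Let $X_{t,T}$, $t=1,\dots,T$, have covariance $C_T$ and memory $\gamma_T$. Fix $z\in(0,1)$ and a non-integer $r>1$. Assume that, for all $n\ge0$ and $s,t\in\mathbb Z$,

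$$\|C_T\|\le1,\qquad\gamma_T(n)\le(1+n)^{-r},\qquad \lim_{T\to\infty}C_T([zT]+s,[zT]+t)=c(z,t-s).\tag{4}$$

A constant in the first two bounds can be removed by scaling, and an integer exponent can be lowered slightly.

We apply Theorem 3.1 with $\Gamma(s,t)=(1+t-s)^{-r}$. Its proof gives specific atoms $g_{i,k;T}$, $i\ge0$, at each location $k$. Applied to the stationary autocovariance $c(z,\cdot)$, it gives the translates of fixed sequences $g_i(z,\cdot)$. Hence

$$c(z,\tau)=\sum_i\sum_tg_i(z,t)\,g_i(z,t+\tau),\tag{5}$$

which takes the place of (1).

**Theorem 5.1** *Under (4), for every fixed $k\in\mathbb Z$,*

$$\lim_{T\to\infty}\sum_i\sum_t\big|g_{i,[zT]+k;T}([zT]+t)-g_i(z,t-k)\big|^2=0.$$

Thus the representation is exact for each $T$, and near time $zT$ its atoms are asymptotically determined by the local autocovariance. The local spectral density may vanish, even on intervals.

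To introduce scale, fix a compactly supported orthonormal wavelet and put

$$\phi_{i,j,l;T}=2^{j/2}\sum_k\psi_{jl}(k)\,g_{i,k;T},\qquad j<0,\quad l\in\mathbb Z.$$

**Corollary 5.2** *Under (4), $X_{t,T}=\sum_{i,j,l}\phi_{i,j,l;T}(t)\,\eta_{i,j,l;T}$ with orthonormal amplitudes. If $t$ lies at distance $n\ge1$ from the smallest interval supporting $\psi_{jl}$, then*

$$\sum_i\phi_{i,j,l;T}(t)^2\le3\cdot2^jn^{-r}.$$

*For fixed $j$, the power at scale $j$ and location $[zT]$ converges:*

$$\sum_i\|\phi_{i,j,[zT];T}\|^2\longrightarrow\mathcal S_j(z):=2^j\sum_\tau c(z,\tau)\Psi_j(\tau).$$

*Moreover $\mathcal S_j(z)\ge0$ and $\sum_j\mathcal S_j(z)=c(z,0)$. The wavelet periodogram $I^j_{l,T}=|\sum_tX_{t,T}\psi_{jl}(t)|^2$ satisfies $2^jEI^j_{[zT],T}\to\mathcal S_j(z)$.*

The quantity $\mathcal S_j(z)$ is a local form of the wavelet variance [17]. The corollary identifies it as the power in an exact time-scale expansion with uncorrelated amplitudes.

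**Remark 5.3** Theorem 5.1 concerns the representation of Theorem 3.1. We do not claim it for the thinned representation of Theorem 4.1, and we give no rate of convergence.

## 6 Appendix: Proofs

Integrals over the circle are normalized, and $K$ denotes a constant that may change. We use the following classical facts; see [5].

- *Bernstein's inequality.* A trigonometric polynomial $F$ of degree $n$ has $\|F'\|_\infty\le n\|F\|_\infty$. This extends to operator values by applying linear functionals.
- *Jackson kernels.* For $q>0$ and $n\ge1$ there is an even trigonometric polynomial $J_n\ge0$ of degree at most $n$ with $\int J_n=1$ and $\int(1+n|\omega|)^qJ_n\le K_q$.
- *Jackson's and Bernstein's theorems.* For integer $q$, the error of best uniform approximation to $\chi$ by polynomials of degree $m$ is at most $K_qm^{-q}\|\chi^{(q)}\|_\infty$. For non-integer $r$, this error is $O(m^{-r})$ exactly when $\chi$ lies in the Hölder class $C^r$.
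- *Hardy's inequality.* If $u_0=0$, then $\sum_{a\ge1}|u_a|^2/a^2\le4\sum_{a\ge0}|u_{a+1}-u_a|^2$.

### Proof of Proposition 1.1

(a) Let $p$ be the squared modulus of the low-pass filter, with $p(0)=1$, and let $q=1-p=p(\cdot+\pi)$. Then

$$\widehat\Psi_j(\omega)=2^{-j}q(2^{-j-1}\omega)\prod_{l=0}^{-j-2}p(2^l\omega),\qquad\int\widehat\Psi_j=1.\tag{6}$$

For $j\le-2$ the function $\widehat\Psi_j/p$ is $\pi$-periodic with integral 2. So an expansion of the stated form makes the spectral density equal to $f=\beta q+ph$, with $\beta$ constant and $h$ integrable and $\pi$-periodic.

Our $f=1+\theta^2+2\theta\cos2\omega$ is $\pi$-periodic, which gives $(p-q)(h-\beta)=0$. As $p-q$ is a non-zero trigonometric polynomial, $h=\beta$ almost everywhere. Then $f$ is constant, a contradiction.

(b) Let $u_n(t)=\varphi(t/n)e^{\mathrm i\omega_0t}$, with $\varphi$ smooth, compactly supported and equal to 1 near zero. The filter annihilates $e^{\pm\mathrm i\omega_0t}$, so $E|X(u_n)|^2=O(1/n)$. Every atom $g$ satisfies $|\sum_tg(t)u_n(t)|^2\le E|X(u_n)|^2$. Hence the Fourier transform of a finitely supported atom vanishes at $\omega_0$. The non-zero members of the family have only countably many such zeros in total. ∎

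### Proof of Theorem 3.1

Let $\varepsilon_{i,s}$, $i\ge0$, $s\in\mathbb Z$, be independent standard normal variables, independent of $X$. Define the readings

$$Y_{i,s}=X_s+2^{-i/2}\varepsilon_{i,s}.$$

*Release* $Y_{i,s}$ at the first time $k\ge s$ with $\Gamma(s,k)\le2^{-i}$. Let $\mathcal H_k$ be the closed linear span of the readings released up to time $k$, and let $P_k$ be the projection onto it. Fix $s\le t$ and write $\Gamma=\Gamma(s,t)$.

*The past is almost known.* Let $u$ be finitely supported in $(-\infty,s]$. If $2^{-i}\ge\Gamma$, then $\sum_{s'}u_{s'}Y_{i,s'}\in\mathcal H_t$. Its squared distance from $X(u)$ is $2^{-i}\|u\|^2$. Taking the infimum over these $i$ gives

$$\|(1-P_t)X(u)\|^2\le2\Gamma\|u\|^2.\tag{7}$$

*The future is almost hidden.* Let $u$ be finitely supported in $(t,\infty)$. The readings of level $i$ released up to time $s$ are indexed by a half-line $(-\infty,s_i]$, where $s_i\le s$ and $\Gamma(s_i,s)\le2^{-i}$. By monotonicity,

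$$\Gamma(s_i,t)\le\min(2^{-i},\Gamma).$$

Let $Z=\sum_{i,s'}v_i(s')Y_{i,s'}$ be a finite combination of these readings. The noise alone gives $EZ^2\ge\sum_i2^{-i}\|v_i\|^2$. Therefore

$$|EX(u)Z|\le\|u\|\sum_i\min(2^{-i},\Gamma)\|v_i\|\le\|u\|\,(EZ^2)^{1/2}\Big(\sum_i2^i\min(2^{-i},\Gamma)^2\Big)^{1/2}.$$

If $\Gamma=0$, the last sum vanishes. Otherwise choose $i_0\ge0$ with $x=2^{i_0}\Gamma\in(1/2,1]$. The sum is then at most $2^{i_0+1}\Gamma^2+2^{-i_0}=\Gamma(2x+1/x)\le3\Gamma$. Hence

$$\|P_sX(u)\|^2\le3\Gamma\|u\|^2.\tag{8}$$

By (7) and (8), $P_kX_t$ tends to $X_t$ as $k\to\infty$ and to zero as $k\to-\infty$. So $X_t=\sum_k(P_k-P_{k-1})X_t$. As amplitudes at location $k$, take an orthonormal basis of $\mathcal H_k\ominus\mathcal H_{k-1}$, and put $g_\nu(t)=EX_t\xi_\nu$. Then (7) and (8) are exactly (3).

If $\Gamma$ depends only on $t-s$, then $Y_{i,s}$ is released at time $s+m_i$ for some fixed $m_i$. Thus one reading of each level appears at each time $k$. In this case we choose the basis by Gram–Schmidt orthogonalization in the order $i=0,1,\dots$, and call the atoms $g_{i,k}$. This rule commutes with time shifts. ∎

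### Proof of Theorem 4.1

We need two lemmas. For a bounded matrix $M$ whose rows and columns have integer locations, let $M_j$ retain the entries whose two locations lie in equal or adjacent dyadic intervals of length $2^j$.

**Lemma 6.1** $\|G_{j+1}-G_j\|\le4\lambda(2^j)$ *and* $\|C_{j+1}-C_j\|\le4\gamma(2^j)$.

*Proof.* The difference consists of blocks between dyadic intervals of length $2^j$ whose indices differ by $\pm2$ or $\pm3$. Each block has norm at most $\lambda(2^j)$, respectively $\gamma(2^j)$. Blocks with the same index difference have disjoint rows and disjoint columns. ∎

**Lemma 6.2** *Let $S,S'$ be operators of rank at most $D$ between the same real Hilbert spaces. Let $B$ be an operator into $\mathbb R^D$ with $\|Bu\|=\|Su\|$ for all $u$. Then there is an operator $B'$ into $\mathbb R^D$ such that, for all $u$,*

$$\|B'u\|=\|S'u\|,\qquad\|(B'-B)u\|\le(1+\sqrt2)\|(S'-S)u\|.$$

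*Proof.* Enlarging the target space if necessary, choose $D$-dimensional spaces $E\supset\operatorname{ran}S$ and $E'\supset\operatorname{ran}S'$. Then $B=US$ for an isometry $U:E\to\mathbb R^D$.

The singular value decomposition of the projection from $E'$ to $E$ gives orthonormal bases with $\langle e'_i,e_j\rangle=c_i\delta_{ij}$ and $0\le c_i\le1$. Let $Re'_i=e_i$. For $x=\sum x_ie'_i$,

$$\|Rx-x\|^2=2\sum(1-c_i)x_i^2\le2\sum(1-c_i^2)x_i^2=2\operatorname{dist}(x,E)^2.$$

Take $B'=URS'$ and use $\operatorname{dist}(S'u,E)\le\|S'u-Su\|$. ∎

Now take $G$ from Theorem 3.1 and put $V_j=G_j^T$. By Lemma 6.1,

$$\|V_{j+1}-V_j\|\le4\sqrt{3\gamma(2^j)},$$

so $V_j\to G^T$ in norm.

Call the intervals $[2N2^jq,\,2N2^j(q+1))$, $q\in\mathbb Z$, the *$j$-cells*. For a $j$-cell $I$, the vector $1_IV_ju$ depends only on the values of $u$ within distance $2^j$ of $I$. So $1_IV_j$ has rank at most

$$|I|+2^{j+1}=(1+1/N)|I|.$$

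This is exactly the number of atoms that density $1+1/N$ provides in $I$.

We construct operators $B_j$ into the $\ell^2$ space of these atoms such that

$$\|1_IB_ju\|=\|1_IV_ju\|\quad\text{for all }u\text{ and all }j\text{-cells }I.\tag{9}$$

The rank bound gives $B_0$. Given $B_j$, the identity in (9) also holds on each $(j+1)$-cell, since such a cell is a union of two $j$-cells. Apply Lemma 6.2 on each $(j+1)$-cell $I$, with $S=1_IV_j$, $S'=1_IV_{j+1}$ and $B=1_IB_j$. This defines $B_{j+1}$. Summing squares over the cells gives

$$\|B_{j+1}-B_j\|\le(1+\sqrt2)\|V_{j+1}-V_j\|\le17\gamma(2^j)^{1/2}.$$

So $B_j$ has a norm limit $B$. By (9), $B^TB=\lim V_j^TV_j=C$. Also by (9), the entries of $B_l$ vanish at distances greater than $(2N+1)2^l\le3N2^l$. Hence the representation with matrix $B^T$ has $\lambda(3N2^l)\le\|B-B_l\|$, as required. ∎

### Proof of Theorem 4.2

We may assume $\gamma_0\le1$.

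*Construction.* For positive integers $m,b,L$, put

$$\mu=\gamma_0(m)/4,\qquad\kappa=\gamma_0(m+b)/4.$$

Let $\zeta_0,\dots,\zeta_L$ be independent standard normal vectors in $\mathbb R^m$. The *segment* $(m,b,L)$ consists of the following variables, in this order:

1. the $m$ coordinates of $\kappa\zeta_0$;
2. a *wall* of $b$ new independent standard normal variables;
3. the *core*, which lists the $m$ coordinates of $\mu(\zeta_a-\zeta_{a-1})$ for $a=1,\dots,L$ in turn;
4. a second wall of $b$ new independent standard normal variables;
5. the $m$ coordinates of $\kappa\zeta_L$.

Let $X$ be standard Gaussian white noise for $t\le0$, followed by independent segments, one for each triple $(m,b,L)$.

Since $2\mu+\kappa\le1$, we have $\|C\|\le1$. Within a segment, the only off-diagonal covariances are $-\mu^2$ at lag $m$ and $\pm\kappa\mu$ at lag $m+b$. Only lags greater than $n$ enter $\gamma(n)$, so $\gamma(n)\le\gamma_0(n)$.

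*Setting up the dimension count.* Suppose that a representation with one atom per location has $\sum n\lambda(n)^2<\infty$. Since $\lambda$ is non-increasing,

$$\sum_j4^j\lambda(2^j)^2<\infty\qquad\text{and}\qquad n\lambda(n)\to0.\tag{10}$$

Identify $X(u)$ isometrically with $G^Tu\in\ell^2(\mathbb Z)$. Choose $n_0\ge1$ with $\lambda(n_0)\le1/8$, and set $m=2n_0+1$. We shall choose $b$ next and $L$ last.

Let $I=[t_0,t_1]$ be the interval occupied by the walls and the core of segment $(m,b,L)$. Let $F$ be the span of its wall variables and of all coordinates of $\zeta_0,\dots,\zeta_L$. This space lies in the span of $X$, and

$$\dim F=2b+m(L+1)=|I|+m.$$

It is the orthogonal sum of three spaces: $F_1$, spanned by the walls; $F_2$, spanned by the core; and $F_3$, spanned by the coordinates of

$$\bar\zeta=(L+1)^{-1/2}\sum_{a=0}^L\zeta_a.$$

Let $P$ project onto the locations less than $t_0-n_0$. We show that $P$ has norm at most $1/8$ on each of the three spaces.

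*The walls.* These variables are orthonormal and are indexed by times in $I$. So $P$ has norm at most $\lambda(n_0)\le1/8$ on $F_1$.

*The core.* Let $y=\sum_{a=1}^L\langle u_a,\zeta_a-\zeta_{a-1}\rangle$, and set $u_a=0$ for all other $a$. Then $\|y\|^2=\sum_{a\ge0}|u_{a+1}-u_a|^2$. At least $b+a$ integers separate the $a$-th group of the core from the locations retained by $P$. Splitting the range of $a$ dyadically gives

$$\|Py\|\le\mu^{-1}\sum_{j\ge0}\lambda(b+2^j)\Big(\sum_{2^j\le a<2^{j+1}}|u_a|^2\Big)^{1/2}.\tag{11}$$

By the Cauchy–Schwarz and Hardy inequalities,

$$\|Py\|\le4\mu^{-1}\Big(\sum_j4^j\lambda(b+2^j)^2\Big)^{1/2}\|y\|.$$

The number $\mu$ does not depend on $b$ or $L$. By (10) and dominated convergence, we can fix $b$ so that $P$ has norm at most $1/8$ on $F_2$ for every $L$. This also fixes $\kappa$.

*The extra directions.* Summation by parts gives

$$\bar\zeta=(L+1)^{1/2}\zeta_L-(L+1)^{-1/2}\sum_{a=1}^La(\zeta_a-\zeta_{a-1}).$$

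Let $v\in\mathbb R^m$ be a unit vector. The coordinates of $\kappa\zeta_L$ are values of the series, separated by at least $L$ integers from the locations retained by $P$. Using this for the first term and (11) for the second, we obtain

$$\|P\langle v,\bar\zeta\rangle\|\le\frac{(L+1)^{1/2}\lambda(L)}{\kappa}+\frac{2}{\mu(L+1)^{1/2}}\sum_{2^j\le L}2^{j/2}\cdot2^j\lambda(2^j).$$

Both terms tend to zero as $L\to\infty$, because $n\lambda(n)\to0$. Fix $L$ so that their sum is at most $1/8$.

*Conclusion.* We now have $\|Py\|\le\frac38\|y\|$ for all $y\in F$. The mirror-image argument, with $\zeta_0$ in place of $\zeta_L$, gives the same bound for the projection onto the locations greater than $t_1+n_0$. So restriction to $[t_0-n_0,t_1+n_0]$ is injective on $F$. This interval carries only $|I|+2n_0$ atoms, whereas $\dim F=|I|+2n_0+1$. This is a contradiction.

Finally, a representation (2) has $\lambda(n)\le\sum_{|j|>n}\sup_t|\alpha_t(j)|$. The stated summability would make $n\lambda(n)$ bounded and $\lambda$ summable. Then $\sum n\lambda(n)^2$ would be finite. ∎

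### Proof of Theorem 4.3

*No class has $s(r)>r/2$.* Concatenate independent blocks of lengths $2n+2$, $n\ge1$. In the $n$-th block, let the first and last values be the same random variable, of variance $n^{-r}/2$, and let the other values be independent white noise. Then $\|C\|\le1$ and $\gamma(n)=O(n^{-r})$.

In any representation, the rows of $G$ at the two ends of a block coincide. Split this row at the midpoint of the block. Each half has norm at most $\lambda(n)$, as we see by viewing it from the opposite end. Hence $\lambda(n)\ge n^{-r/2}/2$.

Theorem 4.1 attains the exponent $r/2$, so the last two rows of the table follow. For one atom per location, Theorem 4.2 gives $s(r)\le1$. Since $s(r)$ is non-decreasing, it remains to show that for $r<2$ the factor $G=C^{1/2}$ has $\lambda(n)=O(n^{-r/2})$.

*The square root.* Let $n=2^j$ and $M_\theta=\operatorname{diag}(e^{\mathrm it\theta})$. Apply Lemma 6.1, and apply Bernstein's inequality to $C_0$ and to the successive differences $C_{l+1}-C_l$. As $r<2$, there is $\delta=Kn^{-r}>0$ with

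$$\|C-C_j\|\le\delta,\qquad\Big\|\frac{d^2}{d\theta^2}M_\theta C_jM_\theta^*\Big\|\le\delta n^2.$$

Put $F(\theta)=M_\theta(C_j+\delta)M_\theta^*\ge0$. Taylor's formula gives

$$0\le F\pm hF'+h^2\delta n^2/2\qquad(h>0).$$

For $x>0$, let $R_x=(F+x)^{-1}$ and choose $h^2=2x/(\delta n^2)$. This yields $\|R_x^{1/2}F'R_x^{1/2}\|^2\le\delta n^2/(2x)$. Consequently

$$\|R_x''\|=\|2R_xF'R_xF'R_x-R_xF''R_x\|\le2\delta n^2/x^2.$$

Differentiating

$$H:=(F+\delta)^{1/2}=\frac1\pi\int_0^\infty(1-xR_{x+\delta})\,x^{-1/2}\,dx$$

twice now gives $\|H''\|\le n^2\sqrt\delta$.

Since $H(\theta)=M_\theta H(0)M_\theta^*$, averaging $H$ against a Jackson kernel gives a matrix of bandwidth $n$ within $K\sqrt\delta$ of $H(0)$. Also $C\le C_j+2\delta\le C+3\delta$, so operator monotonicity of the square root gives $\|H(0)-C^{1/2}\|\le\sqrt{3\delta}$. Thus $\lambda(n)\le K\sqrt\delta$ for dyadic $n$. Monotonicity of $\lambda$ completes the proof. ∎

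### Proof of Theorem 5.1

The readings become arbitrarily precise with age, so continuity of the prediction errors is not automatic. It rests on the following lemma. For $h=\sum_ah_ae^{\mathrm ia\omega}$ and $n\ge1$, put

$$|h|_n^2=\sum_a\big(n+\max(a,0)\big)^r|h_a|^2.$$

**Lemma 6.3** *Let $f\in C^r$ with $0\le f\le1$ and $r$ not an integer. Let $\mathcal B$ be the Hilbert space of functions with finite norm*

$$\|h\|_{\mathcal B}^2=\int|h|^2/f+|h|_1^2,$$

*where $0/0=0$. The functions $fy$, with $y$ a trigonometric polynomial, are dense in $\mathcal B$.*

*Proof. Step 1: multipliers.* Let $t_j(h)$ be the $L^2$ norm of the part of $h$ with frequencies at least $2^jn$. Then

$$|h|_n^2\asymp n^r\Big(\|h\|_2^2+\sum_{j\ge1}2^{jr}t_j(h)^2\Big).$$

Suppose that $\|\chi\|_\infty\le K$ and that, for each $m\ge n$, $\chi$ is uniformly within $K(n/m)^r$ of a polynomial of degree $m$. Splitting $h$ at frequency $2^{j-1}n$ gives

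$$t_j(\chi h)\le Kt_{j-1}(h)+K2^{-jr}\|h\|_2.$$

Therefore

$$|\chi h|_n\le K|h|_n.\tag{12}$$

This applies with $n=1$ to any $\chi\in C^r$. It applies uniformly in $n$ when $\|\chi^{(l)}\|_\infty\le Kn^l$ for $0\le l\le\lceil r\rceil$.

A closed subspace of $\mathcal B$ is weakly closed. So it suffices to approximate by sequences that are bounded in $\mathcal B$ and converge in $L^2$.

*Step 2: flat zeros.* Let $h\in\mathcal B$. Let $Z$ be the set where $f$ and all its derivatives of order less than $r$ vanish. Suppose that $Z$ is non-empty, and let $d$ be the distance to $Z$. Then $f\le Kd^r$.

Let $w_n$ be the convolution of $(1+nd)^{-r/2}$ with a Jackson kernel having $q=r/2$. Values of $1+nd$ at points a distance $x$ apart differ by a factor of at most $1+nx$. Hence

$$w_n\asymp(1+nd)^{-r/2},\qquad n^r\|w_nh\|_2^2\le K\int|h|^2/f.$$

As $w_n$ has degree at most $n$ and is bounded by 1, we also have $t_j(w_nh)\le t_{j-1}(h)$ for $j\ge1$. Since $n^r\sum_{j\ge0}2^{jr}t_j(h)^2\le K|h|_1^2$, it follows that $|w_nh|_n\le K\|h\|_{\mathcal B}$.

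Choose smooth functions $0\le\chi_n\le1$ that equal 1 where $d\le1/n$, vanish where $d\ge3/n$, and have $l$-th derivatives $O(n^l)$. By Bernstein's inequality, (12) applies to $\chi_n/w_n$. So $\chi_nh$ is bounded in $\mathcal B$. It tends to zero in $L^2$, because $h=0$ almost everywhere on $Z$. We may therefore assume that $h$ vanishes near $Z$.

*Step 3: isolated zeros.* Take a smooth $\chi$ that equals 1 on the support of $h$ and vanishes near $Z$. On the support of $\chi$, the function $f$ has finitely many zeros $\omega_l$, each of order less than $r$. For $0<\rho<1$, put

$$b_\rho(\omega)=\prod_l\left(\frac{1-e^{-\mathrm i(\omega-\omega_l)}}{1-\rho e^{-\mathrm i(\omega-\omega_l)}}\right)^M.$$

The local $C^r$ norm of $1/f$ grows at most like a power of $|\omega-\omega_l|^{-1}$. So we can fix $M$ large enough that $\chi b_\rho/f\in C^r$ for every $\rho$.

The functions $b_\rho$ are uniformly bounded, tend to 1 almost everywhere as $\rho\to1$, and have no positive frequencies. The last property gives $t_j(b_\rho h)\le\|b_\rho\|_\infty t_j(h)$. So $b_\rho h$ is bounded in $\mathcal B$ and tends to $h$ in $L^2$.

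Finally, by (12), $y=(\chi b_\rho/f)h$ has $|y|_1<\infty$. Its Fourier partial sums $y_m$ converge to it in this norm. By (12) again, $fy_m\to fy=b_\rho h$ in $\mathcal B$. ∎

*Convergence of prediction errors.* Shift time so that $[zT]=0$, and let $C(s,t)=c(z,t-s)$. This matrix inherits the bounds in (4), so it has a spectral density $f$ with $0\le f\le1$. Average the truncation $C_j$ over $2^j$ consecutive shifts. By Lemma 6.1, the result is a Toeplitz matrix of bandwidth less than $2^{j+1}$ within $K2^{-jr}$ of $C$. Hence $f\in C^r$.

Let $\Sigma_{k,T}$ and $\Sigma_k$ be the covariance matrices of the errors $(1-P_k)X_t$ under $C_T$ and $C$. We claim that $\Sigma_{k,T}\to\Sigma_k$ entrywise. By polarization, it suffices to consider their quadratic forms at a finitely supported $v$.

Each form is an infimum of $E(X(v)-Z)^2$ over finite combinations $Z$ of released readings. For fixed coefficients this quantity converges. So

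$$\limsup_T\langle\Sigma_{k,T}v,v\rangle\le\langle\Sigma_kv,v\rangle.$$

For the reverse inequality, define for $s\le k$

$$p_s=\sum_{i:\,s+m_i\le k}2^i\asymp(1+k-s)^r.$$

For finitely supported $y$, put

$$D_C(y)=2\langle Cy,v\rangle-\langle Cy,y\rangle-\sum_{s\le k}p_s(Cy)_s^2.$$

If $Z=\sum u_i(s)Y_{i,s}$ and $u=\sum_iu_i$, completing squares gives

$$E(X(v)-Z)^2=\langle C(v-u),v-u\rangle+\sum_{i,s}2^{-i}u_i(s)^2\ge D_C(y).$$

The same holds for $C_T$. By (4), $\sum_{s\le-n}p_s(C_Ty)_s^2=O(n^{-r})$ uniformly in $T$, so $D_{C_T}(y)\to D_C(y)$. Therefore

$$\liminf_T\langle\Sigma_{k,T}v,v\rangle\ge\sup_yD_C(y).\tag{13}$$

In the stationary model, let $R=(1-P_k)X(v)$ and $h_t=EX_tR$. Put $\tilde h(\omega)=\sum_ah_{k-a}e^{\mathrm ia\omega}$. The residual $R$ is the orthogonal sum of a part in the closed span of $X$ and a part in the closed span of the released noises. By the spectral representation, the first part has variance $\int|\tilde h|^2/f$. Orthogonality to a released reading $Y_{i,s}$ gives $E\varepsilon_{i,s}R=-2^{i/2}h_s$. Thus

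$$\langle\Sigma_kv,v\rangle=\langle h,v\rangle=ER^2=Q(h),\qquad Q(h):=\int|\tilde h|^2/f+\sum_{s\le k}p_sh_s^2.$$

The form $Q(h)$ is equivalent to $\|\tilde h\|_{\mathcal B}^2$. By Lemma 6.3 there are finitely supported $y_m$ with $Q(Cy_m-h)\to0$. We may take them real, since $f$ is even. Then

$$D_C(y_m)=2\langle Cy_m,v\rangle-Q(Cy_m)\longrightarrow\langle\Sigma_kv,v\rangle.$$

Together with (13), this proves the claim.

*Convergence of atoms.* Starting from $\Sigma=\Sigma_{k-1}$, the atoms at location $k$ arise from the successive updates

$$g_{i,k}=\frac{\Sigma(\cdot,s)}{(\Sigma(s,s)+2^{-i})^{1/2}},\quad s=k-m_i,\qquad\Sigma\leftarrow\Sigma-g_{i,k}g_{i,k}^T.$$

So each entry of each atom converges. The sum

$$\sum_ig_{i,k;T}(t)^2=\Sigma_{k-1,T}(t,t)-\Sigma_{k,T}(t,t)$$

also converges to its stationary value. Hence, for fixed $t$, the convergence holds in $\ell^2$ over $i$. By (3), this sum is at most $3|t-k|^{-r}$ for $t\ne k$. Since $r>1$, dominated convergence in $t$ finishes the proof. ∎

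### Proof of Corollary 5.2

By (6), the partial sums of $\sum_j2^j\widehat\Psi_j$ telescope and are at most 1. The full sum has integral 1, so it equals 1 almost everywhere. Equivalently, $\sum_{j,l}2^j\psi_{jl}\psi_{jl}^T$ is the identity. The atoms $\phi_{i,j,l;T}$ therefore factorize $C_T$, and Section 2.1 supplies the amplitudes.

The pointwise bound follows from the Cauchy–Schwarz inequality, $\|\psi_{jl}\|=1$ and (3).

For fixed $j$, only finitely many locations enter $\phi_{i,j,[zT];T}$. By Theorem 5.1 and (5), the power tends to

$$2^j\int\widehat\Psi_j\sum_i|\widehat g_i(z,\cdot)|^2=2^j\int\widehat\Psi_jf=\mathcal S_j(z).$$

These numbers are non-negative and sum to $\int f=c(z,0)$. Finally, $EI^j_{[zT],T}$ is a fixed finite combination of the covariances in (4), and its limit is $\sum_\tau c(z,\tau)\Psi_j(\tau)$. ∎
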